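# THE WORST-CASE GAIN FROM SWITCHING STEPSIZES IN THE AVERAGED CQ ALGORITHM WITH NONVANISHING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the averaged CQ algorithm for the split feasibility problem, with averaging parameters bounded away from zero and a stepsize that switches freely between a bounded rule and a dynamic (Polyak type) rule. Under Hölderian regularity with exponent $\tau\in(0,1)$, Yu, Wang, Li and Zhou proved the rate $O(n^{-q})$, where $q=\frac{\tau}{2(1-\tau)}$. We determine how far the best choice of parameters can improve this rate in the worst case. For a general constraint set $C$, a classical example shows that the order cannot be improved. When $C$ is the whole space, the best worst-case order is exactly $(n\ln n)^{-q}$. An explicit switching rule attains it without knowing the regularity constants. The matching lower bound holds even for parameters chosen with full knowledge of the problem. For given $\tau$ and given parameter bounds, one problem in Hilbert space and one starting point enforce it for all parameter sequences, along a common subsequence of iterations.

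**Keywords.** Split feasibility problem, Averaged CQ algorithm, Polyak stepsize, Hölderian regularity, Lower bound.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Its solution set $S$ is assumed to be nonempty. We write

$$F(x):=\mathrm d_Q^2(Ax),\qquad g(x):=A^*(I-P_Q)Ax=\tfrac12\nabla F(x).$$

The averaged form [15, 16] of Byrne's CQ algorithm [4] is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(x_n-\beta_ng(x_n)\big). \tag{1.2}$$

Two stepsize rules are in common use. For fixed $\sigma_1,\sigma_2>0$, they are the bounded rule and the dynamic rule of López et al. [11]:

$$\sigma_1\le\beta_n\le\frac{2}{\|A\|^2}-\sigma_1, \tag{1.3}$$

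$$\beta_n=\frac{\rho_nF(x_n)}{\|g(x_n)\|^2}\quad\text{with}\quad\sigma_2<\rho_n<2-\sigma_2. \tag{1.4}$$

Here $\frac00=0$. Wang et al. [14] proved linear convergence of the CQ algorithm for both rules under bounded linear regularity. Yu, Wang, Li and Zhou [16] treated the Hölderian version of that property, with exponent $\tau$ (Definition 2.3 below). Their Theorem 3.2 allows $\beta_n$ to follow (1.3) at some iterations and (1.4) at others. For $0<\alpha<\alpha_n\le1$ and $0<\tau<1$, it gives a solution $x^*$ with

$$\|x_n-x^*\|=O(n^{-q}),\qquad q:=\frac{\tau}{2(1-\tau)}. \tag{1.5}$$

This estimate is the same for every switching pattern. We ask how much better the best pattern, with the best $\alpha_n,\beta_n,\rho_n$, can do.

For general $C$ the order cannot improve. Indeed, when $A=I$, rule (1.4) also gives bounded steps (Example 2.5). The question has substance when $C=H_1$. Then (1.2) is gradient descent on $F/2$, and (1.4) is a relaxed Polyak stepsize.

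Recent work suggests that a large gain might be possible in this case. Davis, Drusvyatskiy and Jiang [7] showed that interlacing constant and Polyak steps gives local nearly linear convergence for sufficiently smooth functions on Euclidean space with fourth-order growth around a minimizer. This growth corresponds to $\tau=\frac12$. Davis and Drusvyatskiy [6] analysed an adaptive switch between the two steps in the convex case. With unrestricted stepsizes, the objective error on smooth convex functions improves from order $n^{-1}$ to $n^{-\log_2(1+\sqrt2)}$ [1].

The known lower bounds do not settle the question. He et al. [9, Theorem 3.2] proved that the order $n^{-1}$ is tight for Polyak steps with one fixed relaxation, using a trajectory tuned to that relaxation. Jeong and Hong [10] proved that the rate of [1] is optimal for predetermined stepsizes. Their example depends on the schedule, and adaptive rules beat their bound [8].

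We show that for $C=H_1$ the gain is exactly logarithmic. To see where the gain comes from, we allow at most $R\in\{0,1,\dots,\infty\}$ consecutive steps of type (1.3), and put

$$\ell_n:=\ln\big(2+\min\{R,n\}\big).$$

The case $R=\infty$ is that of [16, Theorem 3.2], and $R=0$ is the pure dynamic rule. The upper bound is attained by the following method.

**Algorithm 1.1.** Let $C=H_1$ and $\alpha_n\equiv1$. The iterations are grouped into cycles. A cycle that starts at $x_n$ uses

$$J:=\min\{R+1,\lfloor\sqrt{n+1}\rfloor\},\qquad\Phi:=\min_{i\le n}F(x_i).$$

At its $j$-th point $x=x_{n+j-1}$, check whether

$$2\|A\|^2F(x)^2\ge j\,\Phi\,\|g(x)\|^2\ln J. \tag{1.6}$$

If (1.6) holds or $j=J$, use the stepsize $F(x)/\|g(x)\|^2$ and end the cycle. Otherwise use the stepsize $1/\|A\|^2$.

Our results assume $C=H_1$ and fixed parameter bounds $\alpha,\sigma_1,\sigma_2>0$. For $0<\tau<1$ they are as follows.

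- Algorithm 1.1 has error $O((n\ell_n)^{-q})$ on every problem that is regular with exponent $\tau$ (Theorem 3.1).
- For each $N$ there is a problem in $25N$ variables, with regularity constants independent of $N$, on which *every* permitted parameter sequence has error at least $c(N\ell_N)^{-q}$ after $N$ steps (Theorem 5.2).
- For $R=\infty$, one problem in Hilbert space and one starting point give this lower bound for all permitted sequences and infinitely many $N$ (Theorem 5.3).

For $\tau=1$ and $R=\infty$, the worst-case number of steps needed to halve the error has order $\chi/\ln\chi$, where $\chi$ is the condition number (Remark 5.5). The lower bounds do not cover dynamic steps with $\inf\alpha_n\rho_n=0$.

Like the classical examples of Nemirovsky and Yudin [12], ours is built on a maximum of coordinates, of which each step reaches only a few new ones. The new ingredient is a harmonic interaction between the coordinates. It restores a hard configuration after every dynamic step, whenever that step is taken and whichever permitted relaxation it uses.

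Section 2 collects notation and standard facts. Section 3 analyses Algorithm 1.1. Section 4 studies the recursion behind the examples, and Section 5 proves the lower bounds.

## 2. PRELIMINARIES

We write $\mathrm d_\Omega$ and $P_\Omega$ for the distance to and the projection onto a closed convex set $\Omega$. The closed ball of radius $r$ about the origin is $\mathbf B_r$, and $t_+:=\max\{t,0\}$. On $\mathbb R^m$, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$-norm. The first lemma is standard.

**Lemma 2.1.** *Let $C=H_1$, $x\in H_1$ and $y\in S$.*

(i) *$\|g(x)\|^2\le\|A\|^2F(x)$, $\ F(x)\le\|A\|^2\mathrm d_S^2(x)$, and $F(x)\le\|g(x)\|\,\mathrm d_S(x)$.*

(ii) *If $\lambda,\nu\ge0$ and $\lambda\|g(x)\|^2\le(2-\nu)F(x)$, then*
$$\|x-\lambda g(x)-y\|^2\le\|x-y\|^2-\nu\lambda F(x).$$

(iii) *$F\big(x-g(x)/\|A\|^2\big)\le F(x)-\|g(x)\|^2/\|A\|^2$.*

*Proof.* The first two inequalities in (i) are immediate. Since $I-P_Q$ is firmly nonexpansive [2] and vanishes at $Ay$, we have $F(x)\le\langle g(x),x-y\rangle$. This gives the third inequality and, on expanding the square, (ii). For (iii), expand the right side of $F(x-\lambda g(x))\le\|Ax-P_QAx-\lambda Ag(x)\|^2$ with $\lambda=1/\|A\|^2$. □

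The next lemma is due to Polyak [13]; see also [16, Lemma 2.2].

**Lemma 2.2.** *Let $p>0$, and let $\{t_n\}$ be positive and $\{c_n\}$ nonnegative with $t_{n+1}\le t_n(1-c_nt_n^p)$. Then $t_n\le\big(t_0^{-p}+p\sum_{i<n}c_i\big)^{-1/p}$.*

**Definition 2.3** ([16]). Let $0<\tau\le1$. The SFP has the *bounded linear regularity property with exponent $\tau$* if, whenever $\mathbf B_r$ meets $S$, there is $\gamma_r>0$ with

$$\gamma_r\,\mathrm d_S(x)\le F(x)^{\tau/2}\qquad\text{for all }x\in C\cap\mathbf B_r.$$

For brevity we then call the problem *regular with exponent $\tau$*.

When $C=H_1$, iteration (1.2) becomes

$$x_{n+1}=x_n-\lambda_ng(x_n),\qquad\lambda_n=\alpha_n\beta_n. \tag{2.1}$$

**Definition 2.4.** Let $0<\sigma\le1$. A sequence (2.1) is *$(\sigma,R)$-admissible* if its steps can be labelled short or long, with at most $R$ consecutive short steps, so that

- a short step has $0\le\lambda_n\le(2-\sigma)/\|A\|^2$;
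- a long step has $\lambda_n=\rho F(x_n)/\|g(x_n)\|^2$ for some $\rho\in[\sigma,2-\sigma]$, which may depend on $n$.

Nothing is assumed about how the steps are selected. For $C=H_1$, every sequence covered by [16, Theorem 3.2] is $(\sigma,\infty)$-admissible whenever $\sigma\le\min\{\sigma_1\|A\|^2,\alpha\sigma_2\}$. Algorithm 1.1 is $(\sigma,R)$-admissible for every $\sigma\le1$.

The usual tangency example for alternating projections (cf. [3]) settles the case of general $C$.

**Example 2.5.** Let $0<\tau<1$, $H_1=H_2=\mathbb R^2$, $A=I$, $C=\mathbb R\times\{0\}$ and $Q=\{(a,b):b\ge|a|^{1/\tau}\}$. For $\xi>0$ we have $P_Q(\xi,0)=(a,a^{1/\tau})$, where $0<a<\xi$ and $\xi-a=\tau^{-1}a^{2/\tau-1}$. Since $a\le\mathrm d_Q^\tau(\xi,0)$, the problem is regular with exponent $\tau$.

Both (1.3) and (1.4) give $\beta_n<2$. For small $\xi_0>0$, the iterates $x_n=(\xi_n,0)$ therefore satisfy

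$$\xi_n\ge\xi_{n+1}\ge\xi_n\big(1-2\tau^{-1}\xi_n^{1/q}\big).$$

So $\xi_n^{-1/q}$ grows by a bounded amount per step, and $\xi_n\ge c(n+1)^{-q}$ for every choice of parameters.

From now on, $C=H_1$.

## 3. CONVERGENCE OF THE SWITCHING ALGORITHM

Each cycle of Algorithm 1.1 either gains a factor of order $\ln J$ over the usual decrease of the squared distance, or halves the smallest value of $F$ found so far. This gives the following improvement of (1.5).

**Theorem 3.1.** *Let $C=H_1$, and let the SFP be regular with exponent $\tau\in(0,1]$. Let $\gamma>0$ satisfy $\gamma\,\mathrm d_S\le F^{\tau/2}$ on a closed ball that is centered at a solution and contains $x_0$. Put*

$$T_n:=\frac{\gamma^{2/\tau}n\ell_n}{32\|A\|^2},\qquad
\Psi_n:=\begin{cases}\mathrm d_S(x_0)\,e^{-T_n/2},&\tau=1,\\ \big((\tfrac1\tau-1)T_n\big)^{-q},&0<\tau<1.\end{cases}$$

*Then the sequence of Algorithm 1.1 converges strongly to some $x^*\in S$, and for all $n\ge1$,*

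$$\tfrac12\|x_n-x^*\|\le\mathrm d_S(x_n)\le\max\Big\{\Psi_n,\ \gamma^{-1}\big(\|A\|\,\mathrm d_S(x_0)\big)^\tau2^{-\tau\sqrt n/8}\Big\}. \tag{3.1}$$

*Proof.* Lemma 2.1(ii) applies to every step with $\nu=1$. Thus the distance to each solution is nonincreasing, and the iterates stay in the given ball.

Fix $n$. For the second inequality in (3.1) we may assume $x_n\notin S$. Since $\lambda_i\ge1/\|A\|^2$, every step $i<n$ satisfies

$$\mathrm d_S^2(x_{i+1})\le\mathrm d_S^2(x_i)-c_i\,\frac{\gamma^{2/\tau}}{\|A\|^2}\,\mathrm d_S^{2/\tau}(x_i) \tag{3.2}$$

with $c_i=1$. If (3.2) holds with nonnegative weights such that $\sum_{i<n}c_i\ge n\ell_n/32$, then $\mathrm d_S(x_n)\le\Psi_n$. This follows from Lemma 2.2 when $\tau<1$, and from $1-t\le e^{-t}$ when $\tau=1$. The weights $c_i=1$ suffice if $R=0$ or $n<64$. So assume $R\ge1$ and $n\ge64$.

Call a cycle *successful* if (1.6) holds at its last point $x_i$. If such a cycle has $j$ steps, its last step reduces $\mathrm d_S^2$ by at least

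$$\frac{F(x_i)^2}{\|g(x_i)\|^2}\ge\frac{j\,\Phi\ln J}{2\|A\|^2}.$$

Because $\mathrm d_S$ is nonincreasing along the sequence, $\Phi\ge(\gamma\,\mathrm d_S(x_i))^{2/\tau}$. Hence this step satisfies (3.2) with $c_i=\frac12j\ln J$.

In an unsuccessful cycle, $J\ge2$ and (1.6) fails at every point. By Lemma 2.1(iii), the step from its $j$-th point $x$ to the next point $x^+$ satisfies

$$\frac1{F(x^+)}-\frac1{F(x)}\ge\frac{\|g(x)\|^2}{\|A\|^2F(x)^2}\ge\frac{2}{j\,\Phi\ln J},\qquad j<J.$$

Since $\sum_{j<J}1/j\ge\ln J$, the $J$-th point has $F\le\Phi/2$.

Consider the cycles that start at an index at least $n/4$ and are completed within the first $n$ steps. Every cycle starting before $n$ has at most $\sqrt n$ steps. So the cycles considered contain at least $3n/4-2\sqrt n\ge n/2$ steps. Each of them has

$$\ln J\ge\ln\min\{R+1,\lfloor\sqrt n/2\rfloor\}\ge\ell_n/4.$$

If the successful ones contain at least $n/4$ steps, we can take $\sum_{i<n}c_i\ge n\ell_n/32$. Otherwise there are at least $\sqrt n/4$ unsuccessful ones, and

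$$(\gamma\,\mathrm d_S(x_n))^{2/\tau}\le\min_{i\le n}F(x_i)\le2^{-\sqrt n/4}\|A\|^2\mathrm d_S^2(x_0).$$

This proves the second inequality in (3.1).

Finally, for $m\ge n$ we have $\|x_m-x_n\|\le\|x_m-P_Sx_n\|+\mathrm d_S(x_n)\le2\,\mathrm d_S(x_n)$. Thus the sequence converges to a point of $S$, and the first inequality follows. □

## 4. A SLOW RECURSION

Fix $\sigma\in(0,1]$, $R$ and an integer $N\ge1$. We use the following constants, which are not optimized:

$$\epsilon:=10^{-3},\quad w:=\frac\sigma8,\quad\delta:=\frac{\epsilon w}{100},\quad W:=\min\{R,N\}+4,\quad h:=\sum_{t=1}^W\frac1t,\quad\theta:=\frac{\delta w}{20000\,h}.$$

Note that $\ell_N\le h\le4\ell_N$. For integers $t\ge1$ put

$$\varphi(t):=\frac1h\Big(\frac1t-\frac1{t+W}\Big),\qquad\Delta(t):=\varphi(t)-\varphi(t+1)=\frac2h\sum_{j=t}^{t+W-1}\frac1{j(j+1)(j+2)}.$$

These formulas give

$$\sum_{t\ge1}\varphi(t)=1,\qquad\Delta(t+1)\le\Delta(t)\le4\Delta(t+1),\qquad\varphi(t)\ge\frac1{2ht}\ \text{ for }t\le W. \tag{4.1}$$

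Index the coordinates of $\mathbb R^{25N}$ by $0,\dots,M$, where $M=25N-1$. Define symmetric matrices $B$ and $K$ by

$$B_{ij}=1\ \text{ if }|i-j|=1,\qquad K_{ij}=\varphi(|i-j|)\ \text{ if }i,j\ge1\text{ and }i\ne j,$$

with all other entries zero. Set

$$G:=I+\epsilon B-\delta K,\qquad b_i:=1+\delta\Big(1+2^{-i}+\sum_{t>i}\varphi(t)\Big).$$

The absolute row sums of $G-I$ are at most $3\epsilon$. In particular, the spectrum of $G$ lies in $[1-3\epsilon,1+3\epsilon]$.

For $z\in\mathbb R^{25N}$, define a level $\eta\ge0$ and a vector $\mu$ by

$$\mu_i=(z_i-\eta)_+,\qquad\|\mu\|_1=\theta\eta. \tag{4.2}$$

By monotonicity in $\eta$, these equations have exactly one solution. It satisfies

$$\max_iz_i\le(1+\theta)\eta. \tag{4.3}$$

An index $i$ is *active* if $\mu_i>0$. We study the recursion

$$u^0=(-\sqrt N,0,\dots,0),\qquad z^n=b-Gu^n,\qquad u^{n+1}=u^n+\lambda_n\mu^n, \tag{4.4}$$

where $\lambda_n\ge0$ and $(\eta^n,\mu^n)$ belongs to $z^n$. Let $n_0\le\infty$ be the first time at which a nonzero index is active.

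Each part of the construction has a specific role. A long step pushes the active coordinates of $z$ far below the level. The matrix $B$ ensures that this also happens to a coordinate that was only barely active. The matrix $K$ lifts the unused coordinates into a decreasing profile whose $m$-th gap is at least of order $1/(hm)$, so short steps can activate them only one at a time. The large initial coordinate $z_0$ is needed only in Theorem 5.3.

**Lemma 4.1.** *Let $\bar n\le N$. Suppose that the steps $n_0\le n<\bar n$ of (4.4) are labelled short or long, with at most $R$ consecutive short steps, and that*

$$\lambda_n\le1\ \text{ for short steps},\qquad\frac\sigma4\le\frac{\lambda_n\|\mu^n\|^2}{\eta^n\|\mu^n\|_1}\le4\ \text{ for long steps}. \tag{4.5}$$

*Then $z_i^{\bar n}\ge1+\delta$ for all $i\ge2N+2$. If $n_0\le\bar n$, then also $z_0^{n_0}\le2$.*

*Proof.* We omit time superscripts and write

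$$p:=b+\delta Ku,\qquad\pi_i:=p_i-p_{i+1},\qquad D:=\max_i\mu_i,\qquad\zeta_i:=\max_jz_j-z_i.$$

Thus $z=p-u-\epsilon Bu$. When $\eta>0$, we have $\mu_i=(D-\zeta_i)_+$.

*Step 1: the initial period.* Up to time $n_0$ only $u_0$ changes, so $z_i=b_i\ge1+\delta$ for $i\ge2$. We may therefore assume $n_0\le\bar n$. If $u_0=-t<0$ at a time $n\le n_0$, then for every $i\ge1$,

$$z_0-z_i\ge\delta/2+(1-\epsilon)t>\theta(2+t)\ge\theta z_0\ge D.$$

So no nonzero index is active. Hence $u_0\ge0$ and $z_0\le b_0\le2$ at time $n_0$.

*Step 2: the invariants.* All remaining claims are proved by one induction over the times $n_0,\dots,\bar n$. The first claim is

$$u\ge0,\qquad u_i\le25\ \ (i\ge1),\qquad u_i=0\ \ (i>2N). \tag{4.6}$$

It holds at time $n_0$, and its preservation is checked in Step 6. It implies $1+\delta\le p_i\le1+53\delta\le1+\epsilon w$ for all $i$, and $z_i=p_i$ for $i\ge2N+2$. So (4.6) gives the conclusion of the lemma. With (4.3) it also gives

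$$1\le\eta\le2,\qquad\theta\le\|\mu\|_1\le2\theta. \tag{4.7}$$

Call an index $i$ *spent* if $u_i+\epsilon(Bu)_i\ge\epsilon w$. A spent index has $z_i\le1$, so it is inactive. It stays spent because $u$ is nondecreasing. Call an integer $j$ *marked* if $j<0$, or if $j\ge1$ and $u_j\ge w$.

Divide time into *phases*. The first starts at $n_0$, and a new one starts after each long step. We claim that at the start of each phase there is an index $e$ with the following properties.

- **(P1)** Every index below $e$ is spent, and every $j$ with $2\le j<e$ is within distance one of a marked integer.
- **(P2)** $u_j=0$ for $j>e$, and $\epsilon u_e\le\pi_{e+1}/2$.

At time $n_0$, take $e=1$ if $u_0\ge\epsilon w$. Otherwise take $e=0$; then $\epsilon u_0\le\delta/10$ and $\pi_1\ge\delta/4$.

*Step 3: gaps between unused coordinates.* Put $\bar u_j=1$ for $j<0$, $\bar u_0=0$, and $\bar u_j=u_j$ for $j\ge1$. Suppose that $1\le i<M$ and $u_j=0$ for all $j\ge i$. Then

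$$\pi_i=\delta2^{-i-1}+\delta\sum_{j<i}\Delta(i-j)\bar u_j>0,\qquad\pi_{i-1}\le4\pi_i. \tag{4.8}$$

The last inequality follows termwise from (4.1), since the contribution of $\bar u_{i-1}$ to $\pi_{i-1}$ is nonpositive.

By (P1), any four consecutive integers not exceeding $e$ include a marked one. Put $a_m:=\theta/(m+1)$. If moreover $i=e+m$ with $1\le m\le W-3$, then (4.1) and (4.8) give

$$\pi_i\ge\delta w\sum_{l\ge0}\Delta(m+3+4l)\ge\frac{\delta w}4\varphi(m+3)\ge\frac{\delta w}{16h(m+1)}=1250\,a_m. \tag{4.9}$$

Call such an index $i=e+m$ *fresh* if in addition $\epsilon u_{i-1}\le\pi_i/2$. For a fresh index, $z_i=p_i-\epsilon u_{i-1}$, while $z_j=p_j\le p_{i+1}$ for $j>i$. Hence

$$\zeta_j\ge z_i-z_j\ge625\,a_m\qquad\text{for all }j>i. \tag{4.10}$$

*Step 4: short steps.* At a given time in a phase, let $e+m$ be the largest index that has been active so far in that phase, the present time included. By (P1), $m\ge0$. The times with a given value of $m$ form *round $m$*. We claim:

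- **(A)** $m\le1$ at the start of the phase, and a short step increases $m$ by at most one. At the start of round $m\ge1$, the index $e+m$ is fresh.
- **(B)** $\zeta_{e+j}\le a_m/2$ for $1\le j<m$.

At the start of the phase, $e+1$ is fresh by (P2). Since $625a_1>2\theta\ge D$, no larger index is active. So (A) and (B) hold at that time.

Fix $m$ and write $a=a_m$. Whenever the inequalities in (B) hold for this $m$, we have

$$D\le8a. \tag{4.11}$$

For $m\le3$ this follows from $D\le2\theta$. For $m>3$ and $D\ge a$, the $m-1$ indices in (B) have $\mu_i\ge D/2$, so $D\le4\theta/(m-1)\le8a$. During round $m$ we also have $D\ge a$, because only $e,\dots,e+m$ can be active.

Consider a short step of size $\lambda$ taken in round $m$. It changes $z_i$ to $z_i-\lambda\mu_i$, up to an error of at most $3\epsilon\lambda D$. The map $t\mapsto t-\lambda(t-\eta)_+$ is nondecreasing, so $\max_i(z_i-\lambda\mu_i)=\max_iz_i-\lambda D$. Since $D-\mu_i=\min\{\zeta_i,D\}$, the new values $\zeta_i^+$ satisfy

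$$\big|\zeta_i^+-\zeta_i+\lambda\min\{\zeta_i,D\}\big|\le6\epsilon\lambda D\le\lambda a/8.$$

Treating the cases $\zeta_i\ge a/4$ and $\zeta_i<a/4$ separately, we obtain

$$\zeta_i-9\lambda a\le\zeta_i^+\le\max\{a/4,\ \zeta_i-\lambda a/8\}. \tag{4.12}$$

In particular, the inequalities in (B), and hence (4.11), still hold for the same $m$ after the step.

Suppose that an index larger than $e+m$ is active after this step. We first show that at this time

$$\zeta_{e+j}\le a/4\qquad\text{for }\min\{1,m\}\le j\le m. \tag{4.13}$$

If $m=0$, then $\zeta_e=0$ before the step, and (4.12) gives (4.13). If $m\ge1$, let $T$ be the sum of the stepsizes used in round $m$. The newly active index had $\zeta\ge625a$ at the start of the round by (4.10), and now has $\zeta<D\le8a$. So (4.12) gives $T\ge64$. The indices $e+1,\dots,e+m$ had $\zeta\le8a$ at the start of the round, so the upper bound in (4.12) gives (4.13).

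Now let $i=e+m+1$. We still have $u_j=0$ for $j\ge i$. By (A) at earlier times, $m$ is at most the number of short steps completed in this phase, including the present one. Thus $m+1\le W-3$, and (4.9) applies to $i$. By (4.13),

$$p_{i-1}-u_{i-1}\ge z_{i-1}\ge z_i-a/4=p_i-\epsilon u_{i-1}-a/4.$$

With (4.8) and (4.9), this yields

$$(1-\epsilon)u_{i-1}\le\pi_{i-1}+a/4\le5\pi_i.$$

Hence $i$ is fresh. Since $625a_{m+1}>8a\ge D$, no index beyond $i$ is active. So round $m+1$ begins and (A) holds. Claim (B) for $m+1$ follows from (4.13), because $a_m/4\le a_{m+1}/2$.

*Step 5: the long step.* Suppose a long step is taken in round $m$. By (B), all active indices except possibly $e$ and $e+m$ have $\mu_i\ge D/2$. Therefore

$$\|\mu\|^2\le D\|\mu\|_1\le2\|\mu\|^2+D^2\le3\|\mu\|^2.$$

Together with (4.5) and (4.7), this gives

$$2w\le\lambda D\le24. \tag{4.14}$$

Every index with $\mu_i\ge D/2$ thus has $u_i\ge w$ after the step. Each of $e,\dots,e+m$ is within distance one of such an index. For $m\ge2$ this follows from (B), and for $m\le1$ we use an index with $\mu_i=D$. So (P1) holds for the next phase with $e'=e+m+1$. So does (P2), because $u_j=0$ for $j\ge e'$.

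*Step 6: closing the induction.* At time $n_0$ we have $e+m\le2$. A short step increases $e+m$ by at most one, and a long step by at most two. At times $n<N$, all active indices are therefore at most $2N$.

A coordinate $u_i$ increases only when $i$ is active, and then $u_i\le p_i-z_i\le1$ before the step. The increase is at most $24$, by (4.7) and (4.14). Thus (4.6) at the next time follows from the claims at the present time, and the induction is complete. □

## 5. LOWER BOUNDS FOR THE AVERAGED CQ ALGORITHM

We now realize (4.4) as an SFP. With the notation of Section 4, put

$$r:=12\sqrt N,\qquad\Lambda:=1+\frac1\theta,\qquad\kappa:=1+\frac{r^2}\theta.$$

For a constant $c_\sigma$ depending only on $\sigma$,

$$\Lambda\ge\ell_N,\qquad N\ell_N\le\kappa\le c_\sigma N\ell_N. \tag{5.1}$$

Let $C=H_1=\mathbb R^{25N}$ and $H_2=\mathbb R^{25N}\times\mathbb R\times\mathbb R^{25N}$. With $\mathbf 1=(1,\dots,1)$, define

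$$\begin{gathered}
Ax:=(G^{1/2}x,\,0,\,x),\qquad x_0:=G^{-1/2}(\mathbf 1+b-Gu^0),\\
Q:=\Big\{(y,s,v):\ \max_iy_i\le1+\frac s{\sqrt\theta},\quad\|v\|\le\frac14+\frac{rs}{\sqrt\theta},\quad\|v\|\le r\Big\}.
\end{gathered} \tag{5.2}$$

Then $2\le\|A\|^2\le3$, $\|x_0\|\le r$ and $S=\mathbf B_{1/4}$.

The set defined by the second constraint alone has distance $\mathrm d_S(x)/\sqrt\kappa$ from $Ax$. If $\|x\|\le\frac12$, the projection of $Ax$ onto that set also satisfies the other two constraints. These facts, the third constraint and Lemma 2.1(i) give

$$\mathrm d_S^2\le\kappa F,\qquad F\le\kappa\|g\|^2,\qquad\mathrm d_S\le r+\sqrt F\qquad\text{on }H_1, \tag{5.3}$$

$$g(x)=(x-P_Sx)/\kappa\qquad\text{for }\|x\|\le\tfrac12. \tag{5.4}$$

For a sequence (2.1) starting at $x_0$, put $z^n:=G^{1/2}x_n-\mathbf 1$. Define $\eta^n$, $\mu^n$ and $n_0$ from $z^n$ as in Section 4. The next proposition allows slightly more general steps than Definition 2.4, as required in Theorem 5.3.

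**Proposition 5.1.** *For problem (5.2), let $\bar n\le N$ and suppose $0\le\lambda_n\le2F(x_n)/\|g(x_n)\|^2$ for $n<\bar n$. Suppose also that each step $n_0\le n<\bar n$ is labelled either short, with $\lambda_n\le1$, or long, with $\lambda_n\ge\frac\sigma2F(x_n)/\|g(x_n)\|^2$, and that at most $R$ consecutive steps are short. Then:*

(i) *$\|x_{\bar n}\|\le r$ and $\mathrm d_S(x_{\bar n})\ge\frac23r$;*

(ii) *if $\bar n<n_0$, then $F(x_{\bar n})=\Lambda\|g(x_{\bar n})\|^2$;*

(iii) *if $\bar n\ge n_0$, then $\prod_{n<n_0}(1-\lambda_n/\Lambda)_+\le2/\sqrt N$.*

*Proof.* Lemma 2.1(ii) with $y=0$ gives $\|x_n\|\le r$ for $n\le\bar n$. We show by induction that the $z^n$ follow (4.4), with steps satisfying the hypotheses of Lemma 4.1.

Suppose this holds for the first $n$ steps. Lemma 4.1 and (4.3) give $\eta^n\ge1$. Hence the point

$$\big(G^{1/2}x_n-\mu^n,\ \sqrt\theta\,\eta^n,\ x_n\big)$$

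belongs to $Q$. Subtracting it from $Ax_n$ leaves $(\mu^n,-\|\mu^n\|_1/\sqrt\theta,0)$. This is a nonnegative combination of outer normals to those constraints $y_i-s/\sqrt\theta\le1$ that hold with equality. So the point is $P_QAx_n$, and

$$g(x_n)=G^{1/2}\mu^n,\qquad F(x_n)=\|\mu^n\|^2+\eta^n\|\mu^n\|_1. \tag{5.5}$$

Thus $z^{n+1}=z^n-\lambda_nG\mu^n$, as in (4.4). Since $\|\mu^n\|^2\le\theta\eta^n\|\mu^n\|_1$, the ratio $F(x_n)/\|g(x_n)\|^2$ is within a factor two of $\eta^n\|\mu^n\|_1/\|\mu^n\|^2$. This gives (4.5) for the next step and completes the induction.

By Lemma 4.1, at least $23N-2\ge21N$ coordinates of $G^{1/2}x_{\bar n}$ exceed $2$. Hence $\|x_{\bar n}\|\ge9\sqrt N$ and $\mathrm d_S(x_{\bar n})\ge8\sqrt N$, which proves (i).

Before time $n_0$, only index $0$ is active, and $\mu_0=\theta\eta=z_0/\Lambda>0$. Since $G_{00}=1$, (5.5) gives (ii) and $z_0^{n+1}=(1-\lambda_n/\Lambda)z_0^n$. Now (iii) follows from $z_0^0\ge\sqrt N$ and $z_0^{n_0}\le2$. □

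The first lower bound concerns a prescribed number of steps.

**Theorem 5.2.** *Let $0<\sigma\le1$, $0\le R\le\infty$ and $N\ge1$.*

(i) *Problem (5.2) satisfies $\mathrm d_S\le\sqrt{\kappa F}$ with $\kappa\le c_\sigma N\ell_N$, and every $(\sigma,R)$-admissible sequence from $x_0$ has*
$$\mathrm d_S(x_n)\ge\tfrac23\,\mathrm d_S(x_0)>0\qquad\text{for }n\le N.$$

(ii) *For $0<\tau<1$, a rescaled copy of (5.2) satisfies $0\in S$, $\|x_0\|\le1$ and $\mathrm d_S\le F^{1/2}+F^{\tau/2}$ on $H_1$. It is regular with exponent $\tau$ and $\gamma_1=\frac13$, and every $(\sigma,R)$-admissible sequence from $x_0$ has*
$$\mathrm d_S(x_N)\ge\tfrac23\,(c_\sigma N\ell_N)^{-q}.$$

*Proof.* Admissible steps satisfy the hypotheses of Proposition 5.1, by Lemma 2.1(i) and $\|A\|^2\ge2$. This proves (i).

For (ii), put $\varrho:=\kappa^{-q}$ and multiply $Q$ and $x_0$ by $\varrho/r$. All iterates are multiplied by the same factor, and $F/\|g\|^2$ is unchanged. So Proposition 5.1 and (5.3) hold with $\varrho$ in place of $r$. In particular, $\mathrm d_S(x_N)\ge\frac23\kappa^{-q}$ and

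$$\mathrm d_S\le\sqrt F+\min\{\kappa^{-q},\sqrt{\kappa F}\}. \tag{5.6}$$

The minimum is at most $\kappa^{-q(1-\tau)}(\kappa F)^{\tau/2}=F^{\tau/2}$. Regularity and the value of $\gamma_1$ follow because $F(x)\le3\|x\|^2$. □

We next combine infinitely many of these problems into one. The blocks interact through the dynamic stepsize, so we must show that the others cannot be used to speed up a given block.

**Theorem 5.3.** *Let $0<\tau<1$ and $0<\sigma\le1$. There exist an SFP in separable Hilbert spaces, a point $x_0$, a constant $c>0$ and an infinite set $\mathcal N$ of positive integers with the following properties. The problem has $C=H_1$ and $2\le\|A\|^2\le3$, and is regular with exponent $\tau$. Every $(\sigma,\infty)$-admissible sequence from $x_0$ satisfies*

$$\mathrm d_S(x_n)\ge c\,(n\ln n)^{-q}\qquad\text{for all }n\in\mathcal N.$$

*Proof.* *Construction.* Let block $k$ be the rescaled problem of Theorem 5.2(ii) with $R=\infty$ and $N=N_k$. Its data carry the subscript $k$, and $\varrho_k=\kappa_k^{-q}$. For $k\ge2$, let $\omega_k$ be the smallest radius among the balls $S_1,\dots,S_{k-1}$. Put

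$$c_\tau:=\frac1{1-4^{-q}},\qquad\psi_k:=\frac{\sigma\varrho_k^2}{20\kappa_k^2},\qquad\nu_k:=\frac{\sigma\Lambda_k}{2\kappa_{k-1}}.$$

Take $N_1=2$. For $k\ge2$, choose $N_k>N_{k-1}$ so large that

$$\kappa_k\ge4\kappa_{k-1},\qquad\nu_k\ge1,\qquad72\kappa_{k-1}\varrho_k^2\le\sigma\omega_k^2, \tag{5.7}$$

$$3c_\tau\big(2/\sqrt{N_k}\big)^{\nu_k}\le\psi_k,\qquad3c_\tau(1+6\kappa_{k-1})^{2N_{k-1}}\varrho_k^2\le\psi_{k-1}. \tag{5.8}$$

This is possible by (5.1). With the earlier blocks fixed and $N_k\to\infty$, we have $\varrho_k\to0$ and $\nu_k\to\infty$, while $\psi_k$ is eventually bounded below by a fixed negative power of $N_k$.

Let $H_1$, $H_2$, $A$ and $x_0$ be the Hilbert direct sums of the block data. Let $Q$ consist of the points of $H_2$ whose $k$-th component lies in $Q_k$ for every $k$. Since $0\in Q_k$, projections act blockwise, and $F=\sum_kF_k$. Also $\sum_{j\ge k}\varrho_j^2\le c_\tau\varrho_k^2$, so $\|x_0\|^2\le c_\tau$. By (5.6),

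$$\mathrm d_S\le\sqrt F+\sum_k\min\{\kappa_k^{-q},\sqrt{\kappa_kF}\}\le\sqrt F+(2+c_\tau)F^{\tau/2}.$$

For the last inequality, split the sum at $\kappa_k=F^{\tau-1}$ and bound each part by a geometric series. So the problem is regular with exponent $\tau$.

*The induction.* Fix an admissible sequence and $k\ge2$. Write $x=(x^-,x^k,x^+)$ for the earlier blocks, block $k$ and the later blocks. Use $F_\pm$ and $g_\pm$ accordingly, and let $\mathrm d_-$ be the distance from $x^-$ to $S_1\times\dots\times S_{k-1}$. We prove by induction that every step $n<N_k$ has two properties:

- **(a)** it satisfies the hypotheses of Proposition 5.1 for block $k$, with its given label;
- **(b)** $\mathrm d_-^2(x_{n+1})\le\big(1-\frac{\sigma\lambda_n}{2\kappa_{k-1}}\big)_+\mathrm d_-^2(x_n)$.

Assume these for all steps before $n$, and evaluate all functions at $x_n$. Proposition 5.1 gives $\|x_n^k\|\le\varrho_k$ and $\mathrm d_{S_k}(x_n^k)\ge\frac23\varrho_k$. By (5.3) and Lemma 2.1(i), both $F_k$ and $\|g_k\|^2$ are at least $\frac49\varrho_k^2/\kappa_k^2$. Hence

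$$\psi_k\le\tfrac\sigma8\min\{F_k,\|g_k\|^2\}. \tag{5.9}$$

By (a) and (5.3), all earlier stepsizes are at most $2\kappa_k$. Since $\|g_+(x)\|\le3\|x^+\|$, each earlier step multiplied $\|x^+\|$ by at most $1+6\kappa_k$. The second condition in (5.8), for $k+1$, therefore gives

$$F_+\le3\|x_n^+\|^2\le\psi_k. \tag{5.10}$$

*Proof of (b).* Suppose that step $n$ is short, or that $F_k+F_+\le\frac\sigma4F_-$. Then $\lambda_n\|g_-\|^2\le(2-\frac\sigma2)F_-$. Apply Lemma 2.1(ii) to the earlier blocks and use $F_-\ge\mathrm d_-^2/\kappa_{k-1}$. This gives (b).

In the remaining case, $F_-\le\frac4\sigma(F_k+F_+)\le16\varrho_k^2/\sigma$. By (5.7) and (5.10),

$$\mathrm d_S^2(x_n)\le\kappa_{k-1}F_-+\|x_n^k\|^2+\|x_n^+\|^2\le18\kappa_{k-1}\varrho_k^2/\sigma\le\omega_k^2/4.$$

The step has length at most $2F/\|g\|\le2\,\mathrm d_S(x_n)\le\omega_k$. Each block $j<k$ lies in the region where the rescaled form of (5.4) applies. If it is outside $S_j$, it moves radially inward by at most the radius of $S_j$. Its distance to $S_j$ is therefore multiplied by $(1-\lambda_n/\kappa_j)_+$, which again gives (b).

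*Proof of (a).* A short step has $\lambda_n\le2/\|A\|^2\le\min\{1,2F_k/\|g_k\|^2\}$, as required. Now let the step be long, and let $n_0$ refer to block $k$.

If $n<n_0$, then $F_k=\Lambda_k\|g_k\|^2$ by Proposition 5.1(ii). Also $F_-\le\kappa_{k-1}\|g_-\|^2\le\Lambda_k\|g_-\|^2$. With (5.9) and (5.10), this gives $F\le(1+\frac\sigma8)\Lambda_k\|g\|^2$. Hence $\lambda_n\le2\Lambda_k=2F_k/\|g_k\|^2$, which is all that (a) requires before $n_0$.

If $n\ge n_0$, use Bernoulli's inequality $(1-\nu_kt)_+\le(1-t)_+^{\nu_k}$ for $t\ge0$. Together with (b), Proposition 5.1(iii) and (5.8), it gives

$$F_-\le3\,\mathrm d_-^2(x_n)\le3c_\tau\prod_{j<n_0}\Big(1-\frac{\lambda_j}{\Lambda_k}\Big)_+^{\nu_k}\le\psi_k.$$

By (5.9) and (5.10),

$$F_k\le F\le(1+\tfrac\sigma4)F_k,\qquad\|g_k\|^2\le\|g\|^2\le\|g_k\|^2+6\psi_k\le2\|g_k\|^2.$$

Thus $\frac\sigma2\le\lambda_n\|g_k\|^2/F_k\le2$, which proves (a) and completes the induction.

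Proposition 5.1(i) now gives $\mathrm d_S(x_{N_k})\ge\frac23\kappa_k^{-q}$. By (5.1), the theorem holds with $\mathcal N=\{N_k:k\ge2\}$. □

Theorems 3.1 and 5.2(ii) together identify the best worst-case rate at every iteration count.

**Corollary 5.4.** *Let $0<\tau<1$, $0<\sigma\le1$ and $0\le R\le\infty$. Let $\mathcal P$ be the class of problems and starting points with $C=H_1$, $\|A\|^2\le3$, $0\in S$ and $\|x_0\|\le1$ that are regular with exponent $\tau$ and $\gamma_1=\frac13$. There are constants $c_1,c_2>0$, depending only on $\sigma$ and $\tau$, such that for all $n\ge1$,*

$$c_1(n\ell_n)^{-q}\le\sup_{\mathcal P}\ \inf_{(\sigma,R)\text{-admissible}}\mathrm d_S(x_n)\le c_2(n\ell_n)^{-q}.$$

*Algorithm 1.1 attains the upper bound.*

In particular, the order in (1.5) is optimal over $\mathcal P$ for every fixed finite $R$. Gaining the full logarithm requires allowing runs of short steps whose length is a positive power of $n$.

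**Remark 5.5.** Let $C=H_1$, $\tau=1$ and $R=\infty$, and consider problems with $\|A\|^2/\gamma^2\le\chi$, where $\chi$ is large. By Theorem 3.1, Algorithm 1.1 halves $\mathrm d_S(x_0)$ within $O(\chi/\ln\chi)$ steps. By Theorem 5.2(i), for fixed $\sigma$ there is such a problem on which every admissible sequence needs this order of steps.

**Remark 5.6.** In our examples, $f=F/2$ is convex, has a $3$-Lipschitz gradient and has minimum value $0$. Its Polyak step is the long step with $\rho=\frac12$. Theorem 5.2(i) gives

$$\min_{n\le N}f(x_n)\ge\frac{2\,\mathrm d_S^2(x_0)}{9c_\sigma N\ell_N}$$

for all $(\sigma,R)$-admissible sequences. For $R=0$, this extends the $\Omega(1/N)$ bound of [9, Theorem 3.2] from one fixed relaxation to all relaxation sequences in $[\sigma,2-\sigma]$ at once, in dimension $25N$ instead of two. For $R=\infty$, it shows that no admissible interlacing of short and Polyak steps achieves a polynomial acceleration like those of [1, 8].

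For $\tau=\frac12$, the function in Theorem 5.3 has at least fourth-order growth away from its minimizers on bounded sets. Setting finitely many blocks of $x_0$ to zero leaves the proof unchanged for large $k$, so the slow starting points can be taken arbitrarily close to $S$. Thus, in Hilbert space, convexity, a Lipschitz gradient and fourth-order growth do not suffice for the local nearly linear convergence that interlacing achieves in the settings of [6, 7].
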